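# A Sharp Threshold for the Tractability of Single Location Capacity Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Single location capacity expansion asks for the cheapest infinite sequence of facilities, drawn from a finite catalog, that meets a growing demand. Its dynamic programming network can be exponentially large, and it has been attacked by exact and approximate node pruning. We determine when such a search can be avoided. Let demand grow exponentially at rate $d$, let the interest rate be $r>d$, and suppose that facility cost grows no faster than size to the power $1-\alpha$. We give an explicit critical value $\alpha^*(r/d)$, which lies between $0.418$ and $1/2$. If $\alpha\ge\alpha^*$, an optimal policy is described by one threshold per facility type, and for fixed rational $r/d$ a plan with relative error $\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$. For every $\alpha<\alpha^*$ and rational $r/d$, threshold policies can fail, and no such algorithm exists unless P = NP. The threshold structure extends to convex demand whose relative acceleration is positive, nonincreasing and at most $d$.

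**Keywords:** Capacity Expansion, Dynamic Programming Networks, Pruning, Economies of Scale, Computational Complexity

## 1 Introduction

Bailey, Smith and Alden [2] introduced Reach and Bound, which accelerates a dynamic program by accepting a small error each time nodes are pruned. Their application is the capacity expansion model of Smith [20], in which the number of installation sequences is too large to enumerate. This raises a prior question: does the model require a search at all?

We show that the answer depends on the strength of the economies of scale, and that it changes at an explicit critical value. At or above this value the whole infinite network reduces to one threshold per facility type. Below it the problem is NP-hard. Section 2 states the result, Section 3 gives the algorithm, and Section 4 proves hardness. In Section 5 we return to the example of [2]. Its infinite horizon version is on the tractable side, although truncating the horizon makes the general problem NP-hard at the same economy of scale factor.

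## 2 The Capacity Expansion Network

Let $D(t)$ be the demand at time $t$ in excess of the initial capacity. A *catalog* consists of $n$ facility types with sizes $0<X_1<\dots<X_n$ and costs $F_l>0$. Each type may be installed any number of times, shortages are not allowed, and costs are discounted continuously at rate $r$. We assume the following.

**(D)** $D$ is twice continuously differentiable, $D(0)=0$, and $D'>0$. The relative acceleration $\gamma=D''/D'$ is nonincreasing and satisfies $0<\gamma\le d<r$.

The main case is *exponential demand*, $D(t)=D_0(e^{dt}-1)$. Polynomial demand $(t+c)^k-c^k$ also qualifies when $0<(k-1)/c\le d$. Throughout, $\beta=r/d>1$.

It is optimal to install a facility only when capacity is exhausted. We therefore take as a node the capacity $x\ge0$ added so far. Its discount factor is $f(x)=e^{-rD^{-1}(x)}$, and the arc of type $l$ leads from $x$ to $x+X_l$ at cost $F_lf(x)$. A *plan* is an infinite sequence of types $\pi=(l_0,l_1,\dots)$. We use the following definitions.

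- $T_\pi(x)=\sum_{k\ge0}F_{l_k}f(x+Y_k)$, where $Y_k=\sum_{i<k}X_{l_i}$, is the cost of plan $\pi$ from node $x$.
- $g_l(x)$ is the least cost from $x$ of a plan using only types $l,\dots,n$. Thus $g=g_1$ is the optimal cost-to-go.
- $H_l(x)$ is the cost from $x$ of installing type $l$ forever.
- $\Delta(x,a)=f(x)-f(x+a)$.

Assumption (D) gives $f(x)\le(1+dx/D'(0))^{-\beta}$. The series therefore converge uniformly over plans and tend to zero as $x\to\infty$. The minima are attained because the set of plans is compact. With $t=D^{-1}(x)$, both

$$\rho(x)=-\frac{f'(x)}{f(x)}=\frac{r}{D'(t)}\qquad\text{and}\qquad\kappa(x)=-\frac{f''(x)}{f'(x)}=\frac{r+\gamma(t)}{D'(t)}$$

are strictly decreasing.

A catalog has *economy of scale factor at least $\alpha$* if

$$F_j/F_i\le(X_j/X_i)^{1-\alpha}\quad\text{for all }i<j.\tag{1}$$

It suffices to check consecutive types. The Dixon–Clapp law used in [2], under which cost is proportional to $X^{1-\alpha}$, is the case of equality.

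When every positive size is available and costs follow a power law, the classical work of Sinden [19], Manne [17] and Srinivasan [21] gives equally spaced expansions for linear or exponential demand; Luss [16] surveys this literature. A finite catalog destroys the self-similarity behind those solutions. For finite catalogs, Smith [20] proved that the least average cost facility is eventually the only one installed. He treated the preceding period by reaching with pruning, following the knapsack method of Gilmore and Gomory [11]. Bean and Smith [5] determined horizons sufficient to fix the first decision, Rajagopalan and Soteriou [18] applied branch-and-bound to a related model, and Bailey et al. [2] allowed errors in the pruning step. General frameworks for approximating dynamic programs [12, 22] give running times polynomial in $1/\varepsilon$. We know of no earlier algorithm for Smith's model that is polynomial in $\log(1/\varepsilon)$, and no earlier classification of its complexity.

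We borrow three standard devices: adjacent interchanges from sequencing [3, 10], the monotone case of optimal stopping [7], and the encoding of Partition by a quadratic half-product [1]. The airplane refueling problem, a sequencing problem with power costs, was recently shown NP-complete [23]. There every job is used exactly once and no condition such as (1) is imposed.

### 2.1 The Critical Factor

Define

$$p^*(\beta)=\frac{1}{(1+1/\beta)\left[(1+1/\beta)^\beta-1\right]},\qquad\alpha^*(\beta)=1-p^*(\beta).$$

| $\beta=r/d$ | $\to1$ | $11/9$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha^*$ | $0.500$ | $0.489$ | $0.467$ | $0.453$ | $0.418$ |

Table 1: The critical economy of scale factor.

In statements about running time, demand is exponential, $\beta$ is a fixed rational number, and $D_0,X_l,F_l$ are rationals of total binary length $L$.

**Theorem 1**

*(a) Suppose that (D) holds and the catalog has economy of scale factor at least $\alpha^*(\beta)$. Then there are thresholds $\theta_1,\dots,\theta_{n-1}\in[0,\infty]$ and $\theta_n=\infty$ such that, from every node, it is optimal always to install the smallest type $l$ with $x<\theta_l$.*

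*(b) If, in addition, demand is exponential and $\beta$ is a fixed rational, then a plan and an estimate of the optimal cost, both with relative error at most $\varepsilon$, can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*(c) Let demand be exponential. Fix a rational $\beta>1$ and any $0\le\alpha<\alpha^*(\beta)$, and consider catalogs with economy of scale factor at least $\alpha$. For some such catalog, no optimal policy has its facility size nondecreasing in $x$. Unless P = NP, no algorithm estimates the optimal cost with relative error $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$. Under the Exponential Time Hypothesis, there is a $c>0$ such that none does so in time $L^{O(1)}\varepsilon^{-c}$.*

### 2.2 Ordering the Facilities

Pruning in [2] uses the fact that the cost-to-go is decreasing. We need a stronger property: it is concave as a function of the discount factor.

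**Lemma 1** *For every plan $\pi$, the ratio $T_\pi'/f'$ is positive and strictly increasing. Each $g_l$ is Lipschitz, and $g_l'=\nu f'$ outside a countable set, for some nonnegative nondecreasing function $\nu$. Consequently, for $0<a<b$,*

$$\frac{T_\pi(x)-T_\pi(x+b)}{T_\pi(x)-T_\pi(x+a)}>\frac{\Delta(x,b)}{\Delta(x,a)},\tag{2}$$

*and the weak form of (2) holds for $g_l$.*

**Proof.** Since $|f'|\le\rho(0)f$, we may differentiate term by term, and the $T_\pi$ are uniformly Lipschitz. We obtain

$$\frac{T_\pi'(x)}{f'(x)}=\sum_{k\ge0}F_{l_k}\exp\left(-\int_x^{x+Y_k}\kappa\right),$$

which is strictly increasing because $\kappa$ is strictly decreasing. Thus $T_\pi$ is an increasing, strictly concave function of the variable $f(x)$. A minimum of such functions is increasing and concave. Inequality (2) compares two chords of a concave function. □

**Lemma 2** *Suppose that an optimal plan from $x$ begins with type $i$. Then*

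$$\frac{F_j}{F_i}>\frac{\Delta(x,X_j)}{\Delta(x,X_i)}\quad\text{for all }j>i,\tag{3}$$

$$g(x)\ge\frac{F_if(x)^2}{\Delta(x,X_i)}.\tag{4}$$

**Proof.** Let $T$ be the cost function of the rest of the plan. Neither omitting the first facility nor replacing it by type $j$ is an improvement, so

$$F_if(x)\le T(x)-T(x+X_i),\qquad(F_j-F_i)f(x)\ge T(x+X_i)-T(x+X_j).$$

Dividing and applying (2) gives (3).

Put $q=f(x+X_i)/f(x)$. Since $\rho$ is decreasing, $T(x+X_i)\ge qT(x)$. The first inequality above then gives $T(x)\ge F_if(x)/(1-q)$. Hence $g(x)\ge F_if(x)+qT(x)\ge F_if(x)/(1-q)$, which is (4). □

**Proposition 1** *Under (D), for every catalog, every optimal plan installs facilities in nondecreasing order of size.*

**Proof.** Suppose that type $j$ is installed at $x$ and is followed by type $i<j$. The ratio $\Delta(x,X_j)/\Delta(x,X_i)$ is increasing in $x$. To see this, write it as

$$1+\int_{X_i}^{X_j}\frac{f'(x+u)}{f'(x+X_i)}\,du\Big/\int_0^{X_i}\frac{f'(x+u)}{f'(x+X_i)}\,du.$$

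Because $\kappa$ decreases, the first integral increases in $x$ and the second decreases.

Inequality (3) holds at $x+X_j$, and hence also at $x$. Interchanging the two facilities therefore saves $F_j\Delta(x,X_i)-F_i\Delta(x,X_j)>0$, a contradiction. □

Proposition 1 orders the facilities along one optimal path. It does not say that a larger starting node calls for a larger facility, and the number of ordered plans can still be exponential. The critical factor arises in passing from the first property to the second.

## 3 Threshold Pruning

For $l<n$, define

$$h_l(x)=\frac{g_{l+1}(x)-g_{l+1}(x+X_l)}{f(x)}.$$

This is the saving, valued at the time of installation, from deferring all larger facilities by one facility of type $l$. Installing $k$ facilities of type $l$ and then continuing optimally with larger types costs

$$g_{l+1}(x)-\sum_{0\le i<k}f(x+iX_l)\,\bigl[h_l(x+iX_l)-F_l\bigr].\tag{5}$$

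By Proposition 1, applied to types $l,\dots,n$, the value $g_l(x)$ is the minimum of (5) over $0\le k\le\infty$. The algorithm stops each run at the first node where the bracket is not positive. In effect it prunes all but one arc out of every node.

**Threshold Pruning Algorithm**

1. Set $\theta_n=\infty$, $g_n=H_n$ and $l=n-1$.
2. If $l=0$, stop. Otherwise, find by bisection the least node $\theta_l$ with $h_l(\theta_l)\le F_l$. Set $\theta_l=\infty$ if there is none.
3. Represent $g_l$ by the rule that installs type $l$ while $x<\theta_l$ and then follows the rule for $g_{l+1}$.
4. Set $l=l-1$ and go to Step 2.

Each $g_l$ is stored as a list of thresholds. One evaluation takes $O(n)$ values of the functions $H_i$, because a run of $k$ facilities of type $i$ costs $H_i(x)-H_i(x+kX_i)$.

### 3.1 Satisfying the Threshold Condition

We must show that $h_l$ never returns above $F_l$ after falling to it. For $\mu>1$ and $0<z<\mu+1$, put $v=z/(\mu+1)$ and define

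$$E_\mu(z)=\frac{\mu v}{(1-v)^{-\mu}-1}=\left[\int_0^1\Bigl(1-\frac{uz}{\mu+1}\Bigr)^{-(\mu+1)}du\right]^{-1}.$$

The integral shows that $E_\mu(z)$ is strictly decreasing in $z$ and increasing in $\mu$. Also $E_\beta(1)=p^*(\beta)$. In particular, $\alpha^*$ decreases from $1/2$ to $1-1/(e-1)$ as $\beta$ increases. We abbreviate $p^*=p^*(\beta)$.

**Lemma 3** *There is a $\lambda>0$ such that $E_\mu(z)\ge p^*+\lambda(1-z)$ for all $\mu\ge\beta$ and $0<z<\mu+1$.*

**Proof.** With $q=1-z/(\beta+1)$, we have $E_\beta(z)=\beta k(q)-\beta(1-q)$, where $k(q)=(1-q)/(1-q^\beta)$. Differentiation gives

$$k''(q)=\frac{\beta q^{\beta-2}N(q)}{(1-q^\beta)^3},\qquad N(q)=(\beta-1)(1-q^{\beta+1})-(\beta+1)(q-q^\beta).$$

Now $N(1)=0$, and

$$N'(q)=-(\beta+1)\left[1+(\beta-1)q^\beta-\beta q^{\beta-1}\right]\le0$$

by the weighted arithmetic–geometric mean inequality. Hence $N\ge0$ on $(0,1)$, and $E_\beta$ is convex.

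Take $\lambda=-E_\beta'(1)>0$. The tangent at $z=1$ gives the claim for $\mu=\beta$, and monotonicity in $\mu$ gives it for all $\mu\ge\beta$ when $z<\beta+1$. Since $E_\beta(z)\to0$ as $z\to\beta+1$, the tangent is nonpositive for $z\ge\beta+1$. There the claim follows from $E_\mu>0$. □

**Lemma 4** *Assume (D). Fix $x$ and put $w(y)=f(y)[\rho(x)-\rho(y)]$. If $0<a<b$ and $\Delta(x,b)/\Delta(x,a)\le(b/a)^{p^*}$, then $w(x+b)\le w(x+a)$.*

**Proof.** It suffices to show that

$$\Delta(x,\xi)\,\xi^{-p^*}\,w(x+\xi)^{-\lambda}$$

is nondecreasing in $\xi>0$. Let $t=D^{-1}(x)$, and parametrize by $\xi=D(t+s)-D(t)$ with $s>0$.

For a given $s$, let $c\in(0,d]$ be the average of $\gamma$ over $[t,t+s]$. Put $\mu=r/c\ge\beta$, $v=1-e^{-cs}$ and $z=(\mu+1)v$. Since $\gamma$ is nonincreasing, we have $\gamma(t+s)\le c$. For the same reason $D'(t+u)\ge D'(t)e^{cu}$ for $0\le u\le s$, with equality at $u=s$. In particular, $\xi\ge D'(t)(e^{cs}-1)/c$. Therefore

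$$\begin{aligned}
\frac{d}{ds}\ln\Delta(x,\xi)&=\frac{r}{e^{rs}-1}=\frac cv\,E_\mu(z),\\
\frac{d}{ds}\ln\xi&=\frac{D'(t+s)}{\xi}\le\frac cv,\\
\frac{d}{ds}\ln w(x+\xi)&=-r+\frac{\gamma(t+s)}{e^{cs}-1}\le\frac cv\,(1-z).
\end{aligned}$$

The logarithmic derivative of the product is thus at least $(c/v)[E_\mu(z)-p^*-\lambda(1-z)]$, which is nonnegative by Lemma 3. □

**Proposition 2** *Under the hypotheses of Theorem 1(a), the function $\max\{h_l,F_l\}$ is nonincreasing for every $l<n$.*

**Proof.** Write $G=g_{l+1}$ and $a=X_l$, and let $\nu$ be the function that Lemma 1 associates with $G$. Suppose that $h_l(x)\ge F_l$. Let $j>l$ be the first type of a plan attaining $G(x)$, and put $b=X_j$. Then $G(x)-G(x+b)=F_jf(x)$. By (1) and Lemma 1,

$$\left(\frac ba\right)^{p^*}\ge\frac{F_j}{F_l}\ge\frac{G(x)-G(x+b)}{G(x)-G(x+a)}\ge\frac{\Delta(x,b)}{\Delta(x,a)}.\tag{6}$$

Lemma 4 now gives $w(x+b)\le w(x+a)$.

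Excluding countably many $x$, we may assume that $x>0$ and that $G'=\nu f'$ holds at $x$ and at every $x+X_i$, with $\nu$ continuous at these points. Put $W(y)=\rho(x)G(y)+G'(y)$. Differentiating $h_l$ gives

$$f(x)h_l'(x)=W(x)-W(x+a).$$

The inequality $G(y)\le F_jf(y)+G(y+b)$ holds for all $y$, with equality at $y=x$. The two sides therefore have equal derivatives at $x$. Since $\rho(x)f(x)+f'(x)=0$, it follows that $W(x)=W(x+b)$. Using $w(y)=\rho(x)f(y)+f'(y)$, we obtain

$$f(x)h_l'(x)=W(x+b)-W(x+a)=\int_{x+a}^{x+b}\nu w'\,dy+\int_{x+a}^{x+b}f'\,d\nu.$$

The last integral is nonpositive. In the other integral, $w'(y)=-f'(y)[\kappa(y)-\rho(x)]$. Hence there is a $y_0\in[x+a,x+b]$ such that, within this interval, $w'\ge0$ before $y_0$ and $w'\le0$ after it. Since $\nu$ is nonnegative and nondecreasing,

$$\int_{x+a}^{x+b}\nu w'\,dy\le\nu(y_0)\,[w(x+b)-w(x+a)]\le0.$$

Thus $h_l'\le0$ almost everywhere on the set $\{h_l\ge F_l\}$. As $h_l$ is locally Lipschitz, the result follows. □

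**Proof of Theorem 1(a).** By Proposition 2, $h_l>F_l$ before $\theta_l$, and $h_l\le F_l$ from $\theta_l$ on. Expression (5) is therefore minimized by installing type $l$ exactly while $x<\theta_l$. Backward induction on $l$ shows that the algorithm's rule is optimal. During the run of type $l$ we have $x\ge\theta_i$ for all $i<l$, so this is the rule stated in the theorem. □

### 3.2 Error Bound and Running Time

From here on demand is exponential. We translate the nodes by $D_0$ and drop a constant factor from all costs. The origin is then $D_0$, and

$$f(x)=x^{-\beta},\qquad\Delta(x,a)=f(x)\,\psi(a/x),\qquad\psi(\xi)=1-(1+\xi)^{-\beta}.$$

The elasticity of $\psi$ is

$$\frac{\xi\psi'(\xi)}{\psi(\xi)}=E_\beta\!\left(\frac{(\beta+1)\xi}{1+\xi}\right).\tag{7}$$

It is positive, decreasing, and greater than $p^*$ for $\xi<1/\beta$. Hence (6) is impossible when $x\ge\beta X_n$, and

$$h_l(x)<F_l\quad\text{for all }l<n\text{ and }x\ge\beta X_n.\tag{8}$$

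Moreover, $H_l(x)=F_lX_l^{-\beta}\zeta(\beta,x/X_l)$, where $\zeta$ is the Hurwitz zeta function. For fixed $\beta$, Euler–Maclaurin summation computes this value in time polynomial in the length of the arguments and the number of bits required [14].

**Proof of Theorem 1(b).** Put $\bar x=\max\{D_0,\beta X_n\}$. Choose $\Gamma=2^{O(L)}$ to be an upper bound on $1$, on $1/f(\bar x)$, on every sum $\sum_{i\ge0}f(D_0+iX_l)$, and on the Lipschitz constant of every $h_l$ on $[D_0,\bar x]$. The last bound follows from $|g_l'|\le\beta H_n(D_0)/D_0$. Define tolerances by

$$e_1=\varepsilon f(D_0)\min_lF_l,\qquad e_{l+1}=e_l/(7\Gamma^2).$$

We construct rational thresholds whose rule for types $l,\dots,n$ costs at most $g_l(x)+e_l$ from every $x\ge D_0$. This is trivial for $l=n$.

Assume it holds for $l+1$. Evaluating that rule numerically gives an estimate $\hat h$ of $h_l$ on $[D_0,\bar x]$ with error at most $\eta=2\Gamma e_{l+1}$. Bisect an interval $[x_-,x_+]$, initially $[D_0,\bar x]$. Move $x_-$ to the midpoint if $\hat h>F_l+\eta$ there, and move $x_+$ otherwise. By (8) and Proposition 2, we always have $x_-\le\theta_l$ and $h_l(x_+)\le F_l+2\eta$.

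Stop when $x_+-x_-\le\eta/\Gamma$, and use $x_-$ as the threshold. Then $h_l(x_-)\le F_l+3\eta$, and by Proposition 2 this bound holds at all larger nodes. By (5), ending the run at $x_-$ instead of $\theta_l$ loses at most $3\eta\Gamma$. The total error is at most $3\eta\Gamma+e_{l+1}\le e_l$, which completes the induction.

Each threshold takes $O(nL+\log(1/\varepsilon))$ bisection steps, and a precision of the same order suffices. Finally, $e_1\le\varepsilon g(D_0)$. The plan is reported by its run lengths. □

## 4 Hardness Below the Critical Factor

Fix a rational $\beta>1$ and $p=1-\alpha>p^*$. We reduce from Partition [15]: given positive integers $s_1,\dots,s_m$ with sum $2K$, does some subset have sum $K$?

The catalog has one stage for each integer, and the stages lie at widely separated scales. Each stage offers a choice between two almost equal facilities. We place this choice at a node where the ratio of size to $x$ is close to $1/\beta$. There the interaction with earlier choices changes sign, so it can be tuned to the same small positive value in every stage.

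### 4.1 Construction

Since $p^*=(1+1/\beta)^{-\beta-1}/\psi(1/\beta)$, we can choose a rational $R>1$ with

$$R\,\psi(1/\beta)>1,\qquad R\,\psi(1/(\beta+1))<1,\qquad p^*<R\,(1+1/\beta)^{-\beta-1}<p.\tag{9}$$

Let $J=\lceil\beta\rceil-1\ge1$ and $\omega=\beta-J\in(0,1]$. Let $\Lambda$ be a large integer depending only on $\alpha$ and $\beta$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ and are uniform in the stage and in the Partition instance. Put

$$y_k=\Lambda^k,\quad\chi=\Lambda^{-(1+\beta)/2},\quad Q=\Lambda^{-(m+1)(\beta+2)},\quad\eta=\frac{Q}{\Lambda K^3},\quad\delta_k=\eta s_k,\quad U=2\eta K.$$

The origin is $D_0=y_0=1$. Stage $k\le m$ has three types, and stage $m+1$ has one.

| Type | Size | Cost |
|---|---|---|
| $S_k$ | $c_k$ | $(1-\chi)R^k$ |
| $A_k$ | $a_k$ | $R^k$ |
| $B_k$ | $a_k+\delta_k$ | $R^k+b_k$ |
| $Z$ | $\Lambda^{m+1}$ | $R^{m+1}$ |

Table 2: The catalog in the reduction.

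*Block $k$* consists of $S_k$ followed by $J+1$ copies of $A_k$. Let $T_k$ be the cost function of blocks $k+1,\dots,m$ followed by $Z$ forever. For $k=m,\dots,1$, define

$$\begin{gathered}
M_k=-T_k'(y_k),\qquad C_k=T_k''(y_k),\qquad x_k=\frac{\beta M_k}{C_k-Q},\\
a_k=y_k-x_k,\qquad c_k=y_k-y_{k-1}-(J+1)a_k,\\
b_kf(x_k)=T_k(y_k)-T_k(y_k+\delta_k)+Q\left(\tfrac12\delta_k^2-\eta K\delta_k\right).
\end{gathered}\tag{10}$$

Block $k$ thus leads from $y_{k-1}$ to $y_k$, and its last facility is installed at $x_k$.

**Lemma 5** *The construction is well defined, and*

$$a_k=\frac{y_k}{\beta+1}\left(1+O(\Lambda^{-\beta-1})\right),\qquad c_k=y_k\left(\frac{\omega}{\beta+1}-\frac1\Lambda+O(\Lambda^{-\beta-1})\right),\tag{11}$$

$$b_kf(x_k)=\delta_k\bigl(M_k+O(U)\bigr)=(1+o(1))\,\delta_kM_k.\tag{12}$$

*The sizes increase in the order $S_1,A_1,B_1,S_2,\dots,Z$, and (1) holds.*

**Proof.** Assume inductively that $a_i,c_i\ge\omega y_i/(2\beta+2)$ for $i>k$. Let $F^+$ be the cost of the first facility in $T_k$, so that $F^+=(1+o(1))R^{k+1}$.

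For $k<i\le m$, the copies of $A_i$ and the facility that follows them cost $O(R^i)$ each. They are installed at nodes of order at least $\Lambda^i$. The later copies of $Z$ are spaced $\Lambda^{m+1}$ apart. Summing these contributions gives

$$T_k^{(j)}(y)=F^+f^{(j)}(y)\left(1+O(\Lambda^{-\beta-j})\right)\quad\text{for }|y-y_k|\le1,\ 0\le j\le3.\tag{13}$$

In particular, these derivatives are $O(1)$. Since $Q/C_k=O(\Lambda^{-\beta-2})$, we obtain

$$x_k=\frac{\beta}{\beta+1}\,y_k\left(1+O(\Lambda^{-\beta-1})\right).$$

This proves (11) and continues the induction. Taylor's theorem and $U=o(M_k)$ give (12).

By (11), $a_k-c_k\ge y_k/(2\Lambda)$, so the sizes are in the stated order. For consecutive types, consider the logarithm of the cost ratio divided by the logarithm of the size ratio.

- From $S_k$ to $A_k$, it is $O(\chi\Lambda)=o(1)$.
- From $B_k$ to the next stage, it is $O(1/\ln\Lambda)=o(1)$.
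- From $A_k$ to $B_k$, by (11)–(13), it is
$$(1+o(1))\,a_kx_k^\beta M_k/R^k=(1+o(1))\,R\,(1+1/\beta)^{-\beta-1}.$$

By (9), all three quantities are below a constant smaller than $p$. □

### 4.2 Optimal Plans

**Lemma 6** *Every optimal plan from the origin consists of blocks $1,\dots,m$ followed by $Z$ forever, except that the last $A_k$ of any block may be replaced by $B_k$.*

**Proof.** We first record four facts about an optimal plan at a node $x$.

(i) *If $y_{k-1}\le x\le y_{k-1}+1$ and the next facility is from stage $k$ or later, then it is $S_k$.* Any other such choice costs at least $R^kf(x)$. Installing $S_k$ and then $A_k$ forever costs $R^kf(x)(1-\chi+O(\Lambda^{-\beta}))$, which is less.

(ii) *If $x\ge\omega a_k/2$, the next facility is not $S_k$.* Otherwise (3) gives $1/(1-\chi)>\psi(a_k/x)/\psi(c_k/x)$. The elasticity (7) is bounded below by a positive constant on $(0,2/\omega]$. The right side therefore exceeds $1$ by at least a constant multiple of $1/\Lambda$. This contradicts $\chi=o(1/\Lambda)$.

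(iii) *If $x\le x_k+1$, the next facility is not from a stage later than $k$.* Otherwise, inserting $A_k$ before it costs $R^kf(x)$ and saves at least $(1-\chi)R^{k+1}f(x)\psi(a_k/x)$. Since $a_k/x\ge1/\beta-o(1)$, this is an improvement by (9).

(iv) *If $|x-y_k|\le1$, the next facility is neither $A_k$ nor $B_k$.* Otherwise (4) gives
$$g(x)\ge\frac{R^kf(x)}{\psi(1/(\beta+1))+o(1)}.$$
But $g(x)\le T_k(x)=(1+o(1))R^{k+1}f(x)$, which contradicts (9).

We now use Proposition 1 and induction on $k$. Stage $k$ begins with $S_k$, by (i), and this leads to the node $(\omega+o(1))a_k$. By (ii) and (iii), the next $J+1$ facilities are each $A_k$ or $B_k$. By (ii) and (iv), the plan then moves to a later stage. These facts apply because all uses of the types $B_i$ together displace the nodes by at most $(J+1)U\le1$. After stage $m$, only $Z$ is used.

It remains to exclude $B_k$ from the first $J$ of its $J+1$ possible positions. If it occurs there, then by Proposition 1 the last two facilities of the stage are both $B_k$. The first of these two is installed at $(\beta-1+o(1))a_k$. By (12), replacing it with $A_k$ saves

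$$(1+o(1))\,\delta_kM_k\,(1-1/\beta)^{-\beta}.$$

The replacement moves every later installation back by $\delta_k$. Estimate (13) holds for the remaining stages whether they use $A_i$ or $B_i$, so the added cost is

$$(1+o(1))\,\delta_k\left(\beta R^kx_k^{-\beta-1}+M_k\right)\le(1+o(1))\,\delta_kM_k\,(1+1/p^*),$$

where we used (9). Finally,

$$1+1/p^*=(1+1/\beta)^{\beta+1}-1/\beta<(1-1/\beta)^{-\beta},$$

because $(1-1/u)^{-u}$ decreases in $u>1$. The replacement is an improvement, a contradiction. □

**Proof of Theorem 1(c).** Describe a plan of the form in Lemma 6 by $z\in\{0,1\}^m$, where $z_k=1$ if it uses $B_k$. Let $V(z)$ be its cost, and put $u_k=\sum_{i<k}\delta_iz_i$. Making the replacements in increasing order of $k$ gives

$$V(z)-V(0)=\sum_kz_k\varphi_k(u_k),$$

where

$$\varphi_k(u)=b_kf(x_k+u)+T_k(y_k+u+\delta_k)-T_k(y_k+u).$$

By (10), $\varphi_k(0)=Q(\delta_k^2/2-\eta K\delta_k)$. For $|u|\le U$, equations (10), (12) and (13) give

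$$\varphi_k'(u)=\delta_k\left(C_k-\frac{\beta M_k}{x_k}\right)+O(\delta_kU)=\delta_k\bigl(Q+O(U)\bigr).\tag{14}$$

Integrating and summing over $k$ yields

$$V(z)=V(0)+\frac{Q\eta^2}{2}\left[\Bigl(\sum_ks_kz_k-K\Bigr)^2-K^2\right]+O(U^3).$$

Here $U^3=8Q\eta^2/\Lambda$. Put $V^*=V(0)-Q\eta^2K^2/2$. The optimal cost is $V^*+o(Q\eta^2)$ if a partition exists, and at least $V^*+(1/2-o(1))Q\eta^2$ otherwise. Since the optimal cost is $O(1)$, an estimate with relative error $\varepsilon=Q\eta^2/\Lambda$ distinguishes the two cases. Note that $\log(1/\varepsilon)=O(m+\log K)$.

To obtain rational data, round every size and cost with relative error at most $\varepsilon$. This changes the cost of every plan by a factor $1+O(\varepsilon)$, so the gap survives. Logarithms of consecutive size ratios are at least of order $\eta\Lambda^{-m}$, which is much larger than $\varepsilon$. The order of the sizes and the slack in Lemma 5 therefore survive as well.

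Each step of the recursion (10) evaluates $O(m)$ powers and zeta values, and it magnifies numerical errors by at most $2^{O(m)}$. The rounded data and $V^*$ can thus be computed in polynomial time. Rescaling the unit of capacity makes the sizes integers, as in [2]. This proves the claim based on P $\ne$ NP.

The Exponential Time Hypothesis and the sparsification lemma [13] imply that 3-SAT with $N$ variables and $O(N)$ clauses requires time $2^{\Omega(N)}$. The standard reduction to Subset Sum [8], followed by the one to Partition, produces instances with $m+\log K=O(N)$. Our reduction then has $1/\varepsilon=2^{O(N)}$ and $L=N^{O(1)}$, which proves the second lower bound.

Finally, take $m=1$, $s_1=2$ and $K=1$, without rounding. By (ii)–(iv), an optimal plan from $x_1+u$, with $|u|\le U$, is $A_1$ or $B_1$ followed by $Z$ forever. Here $\varphi_1(0)=0$, and $\varphi_1'>0$ by (14), since $U=o(Q)$. The larger facility $B_1$ is therefore the only optimal choice for $u<0$, and the smaller facility $A_1$ is the only optimal choice for $u>0$. No optimal policy is nondecreasing. □

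### 4.3 ε-Pruning Below the Critical Factor

Polynomial dependence on $1/\varepsilon$ is always achievable. We combine Proposition 1 with the usual trimming of states [22], so that a pruning error is incurred only once per facility type.

**Proposition 3** *For exponential demand, fixed rational $\beta>1$ and any catalog, a plan with relative error $\varepsilon$ can be found in time polynomial in $L$ and $1/\varepsilon$.*

**Proof.** Choose $\bar x$ so that $H_l(\bar x)\le\varepsilon f(D_0)\min_iF_i$ for all $l$. We may take $\log\bar x=O(L+\log(1/\varepsilon))$. Cover $[D_0,\bar x]$ by cells whose endpoints have ratio $1+\varepsilon/(\beta n)$.

Start with the origin, labeled zero. In round $l$, from each retained node, record the complete plan that continues with type $l$ forever. If $l<n$, also generate for each cell the shortest run of type $l$, possibly empty, that ends in that cell. Retain the generated node of least accumulated cost in each cell.

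Let $\Psi_l$ be the minimum of label plus $g_l$ over the nodes retained at the start of round $l$. Consider an optimal continuation attaining $\Psi_l$. Within a cell, $g_{l+1}$ varies by a factor of at most $e^{\varepsilon/n}$. If the continuation's run of type $l$ ends in a cell, then $\Psi_{l+1}\le e^{\varepsilon/n}\Psi_l$. Otherwise a recorded plan costs at most $\Psi_l+\varepsilon g(D_0)$.

The best recorded plan therefore costs at most $(e^\varepsilon+\varepsilon)g(D_0)$. Compute labels to $O(L+\log(1/\varepsilon))$ bits and rescale $\varepsilon$. □

## 5 Application to Transmission Facilities

The example in [2] has $D_0=10$, $d=0.09$, $r=0.11$, sizes $2,4,\dots,800$, and Dixon–Clapp costs with $\alpha=0.5$. Since $\alpha^*(11/9)\approx0.489$, Theorem 1 applies to its infinite horizon version. An optimal policy is given by 399 thresholds. By (8), it installs only the largest facility once total demand reaches $\beta X_n\approx978$, shortly before period 51. Because $\alpha^*<1/2$, a threshold policy remains optimal under any change to the sizes or rates that keeps $r>d$ and the same cost law. We report no timing experiments.

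Theorem 1 also covers demand that follows a geometric Brownian motion. If its logarithm has drift $\mu$ and variance rate $\sigma^2$, the expected discount factor on first reaching level $x$ is $(x/D_0)^{-\beta}$, where $\beta$ is the positive root of $\sigma^2\beta^2/2+\mu\beta=r$. This is the deterministic equivalence of [4, 17]. The network is unchanged, so the results for exponential demand apply whenever this $\beta$ meets their hypotheses.

### 5.1 Horizon Truncation

The computations in [2] use a truncated problem, in which the cost-to-go is set to zero beyond a fixed horizon. We specify the horizon by the node $\bar x$ that must be reached. Truncation removes the tractable regime.

**Proposition 4** *For exponential demand, fixed rational $\beta>1$ and any fixed $\alpha<1$, computing the optimal cost of the truncated problem to a precision given in binary is NP-hard for catalogs with economy of scale factor at least $\alpha$.*

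**Proof.** Given a Partition instance and a large integer constant $C$, put

$$\Lambda=Cm,\quad y_k=\Lambda^k,\quad Q=\Lambda^{-\lceil\beta+1\rceil(m+1)},\quad\eta=\frac{Q}{CK^2},\quad\delta_k=\eta s_k,$$

and let $D_0=1$ and $\bar x=y_m+\eta K$.

Type $A_k$ has size $y_k-y_{k-1}$ and cost $1+2^{-\beta-1}k/m$. Let $T_k$ be the cost function of $A_{k+1},\dots,A_m$, with $T_m=0$. Type $B_k$ is larger than $A_k$ by $\delta_k$ and dearer by $\delta_k(Q-T_k'(y_k))/f(y_{k-1})$. The elasticity of cost is $O(\Lambda^{-\beta})$ within a stage and $O(1/\ln\Lambda)$ between stages, so (1) holds for large $C$.

Suppose $y_{k-1}\le x\le y_{k-1}+1$. The sequence $A_k,\dots,A_m,A_m$ reaches the horizon at a cost of at most

$$\left(1+2^{-\beta-1}k/m+O(\Lambda^{-\beta})\right)f(x).$$

Starting with a later stage is dearer. Starting with an earlier stage costs at least $f(x)+f(2x)=(1+2^{-\beta})f(x)$, which is also dearer. An optimal plan therefore begins with one facility from each stage, in order.

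In the notation of Section 4.2, a first-order expansion shows that these $m$ facilities cost

$$V(0)+Q\eta\sum_ks_kz_k+O(Q\eta/C).$$

They reach $\bar x$ exactly when $\sum_ks_kz_k\ge K$. Otherwise a further cost of at least $f(\bar x)\ge Q\eta(K+1)$ is incurred. The optimum is thus $V(0)+Q\eta K+O(Q\eta/C)$ if a partition exists, and it is larger by at least $Q\eta-O(Q\eta/C)$ otherwise. The sizes are rational, and the costs can be rounded as in Section 4.2. □

## 6 Conclusions

For exponential demand over an infinite horizon, the factor $\alpha^*(r/d)$ separates two regimes. At or above it, one threshold per facility type replaces the search of the network, and each further digit of accuracy costs only polynomial time. Below it, the problem is NP-hard, and under the Exponential Time Hypothesis the polynomial dependence on $1/\varepsilon$ achieved by pruning cannot be removed.

The threshold is sharp for the class of catalogs defined by (1). Our hard catalogs are not concave and do not follow an exact power law. For either of these narrower classes the tractable range may extend below $\alpha^*$, and we leave its extent open.
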